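# The Price of Low Congestion: Nearly Tight Bounds for Single-Sink Node-Capacitated Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

In single-sink node-capacitated network design, every node of an undirected graph has a cost and the same capacity $q$, and one seeks a cheapest set of nodes that can route given demands to a sink. Krishnaswamy, Nagarajan, Pruhs and Stein obtained a polylogarithmic cost ratio by exceeding the capacity by a polylogarithmic factor. For unit demands we determine, up to logarithmic factors, the price of lowering this congestion to $1+\epsilon$.

The cost ratio must be $\Omega(1/\epsilon)$. This holds for constant $\epsilon$ unless $\mathsf{P}=\mathsf{NP}$, and for $\epsilon$ as small as $2^{-\log^{1-\delta}n}$, for any fixed $\delta>0$, unless $\mathsf{NP}$ has quasi-polynomial-time algorithms. Under the latter assumption, no polylogarithmic ratio is possible if the capacity is respected exactly.

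Conversely, for unit demands and arbitrary node costs, we give a deterministic polynomial-time algorithm with congestion $1+\epsilon$ and cost ratio $O(\epsilon^{-1}\log(2/\epsilon)\log n)$. Thus, unless $\mathsf{P}=\mathsf{NP}$, the best ratio for unit demands is $\Theta(\log n)$ at every fixed congestion greater than one.

## 1 Introduction

A network operator can save energy by switching routers off, provided that the remaining routers are not overloaded. Krishnaswamy, Nagarajan, Pruhs and Stein [18] studied this tension through the following problem.

In the **Single-Sink Node-Capacitated Network Design Problem** (SSNC), we are given an undirected graph $G=(V,E)$ on $n$ nodes, a sink $t$, an integer capacity $q$, and distinct sources $s_1,\dots,s_k$ with demands $1\le d_i\le q$. Each node $v$ has a cost $c_v\ge 0$. The sink is free and uncapacitated. A solution buys a set of nodes and routes each demand to $t$ on one path within that set. The *load* of $v\ne t$ is the total demand of the paths containing $v$, and the *congestion* is the largest load divided by $q$. Let $\mathsf{Opt}$ be the least cost of a solution of congestion at most 1. A *$(\rho,\beta)$-approximation* is a deterministic polynomial-time algorithm that, on every feasible instance, achieves cost at most $\rho\cdot\mathsf{Opt}$ and congestion at most $\beta$.

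The algorithm of [18] is an $(O(\log^3n),O(\log^4n))$-approximation, improved to $(O(\log^2n),O(\log^3n))$ in the journal version. When $q$ is large, SSNC is the node-weighted Steiner tree problem, so $\rho=\Omega(\log n)$ at any congestion unless $\mathsf{P}=\mathsf{NP}$ [11,16]. This bound says nothing about the congestion, and it leaves room for an $(O(\log n),1)$-approximation.

We show that congestion cannot be eliminated, and that the cost must grow as the congestion approaches 1. Write $\mathsf{QP}=\mathsf{DTIME}(n^{\mathrm{polylog}\,n})$.

**Theorem 1** *There is an absolute constant $\kappa>0$ for which the following hold for SSNC with unit demands and costs in $\{0,1\}$, even if the algorithm may split each demand over many paths.*

*(i) For every fixed $\epsilon>0$, there is no $(\kappa/\epsilon,\,1+\epsilon)$-approximation unless $\mathsf{P}=\mathsf{NP}$.*

*(ii) For every fixed $q$ and $\epsilon\ge0$, there is no $(\kappa\min\{q,1/\epsilon\},\,1+\epsilon)$-approximation on instances of capacity $q$ unless $\mathsf{NP}=\mathsf{ZPP}$.*

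*(iii) Fix $0<\delta<1$, and let $\epsilon(n)\in[2^{-\log^{1-\delta}n},1]$ be computable in time polynomial in $n$. There is no $(\kappa/\epsilon(n),\,1+\epsilon(n))$-approximation unless $\mathsf{NP}\subseteq\mathsf{QP}$.*

For unit demands there is a trivial $(q,1)$-approximation: charge $c_v$ per unit of load and buy the support of an integral minimum-cost flow. By (ii), this is optimal up to a constant factor when no congestion is allowed. By (iii), the ratio $2^{\log^{1-\delta}n}$ is then out of reach for every $\delta>0$.

Our second result shows that the dependence on $\epsilon$ in Theorem 1 is the right one, up to logarithmic factors.

**Theorem 2** *There is a deterministic polynomial-time algorithm that, given a feasible SSNC instance and $0<\epsilon\le1$, finds a solution of cost*
$$O\big(\epsilon^{-1}\log(2/\epsilon)\log n\big)\cdot\mathsf{Opt}.$$
*Every load is at most $(1+\epsilon)q$ for unit demands, and at most $(1+\epsilon)q+\max_i d_i$ in general.*

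For unit demands, and under the assumptions of Theorem 1, the best cost ratio is therefore as follows.

| Congestion | Lower bound | Upper bound |
|---|---|---|
| any constant greater than 1 | $\Omega(\log n)$ [11,16] | $O(\log n)$ |
| $1+\epsilon$, with $2^{-\log^{1-\delta}n}\le\epsilon\le1$ | $\Omega(1/\epsilon+\log n)$ | $O(\epsilon^{-1}\log(2/\epsilon)\log n)$ |
| 1, with fixed capacity $q$ | $\Omega(q)$ | $q$ |

In particular, a polylogarithmic cost ratio is achievable with congestion $1+(\log n)^{-O(1)}$, but not with congestion $1+(\log n)^{-\omega(1)}$. We do not close the gap between the sum and the product in the second row.

Theorem 2 also applies to the energy problem that motivated [18], in which a router with load $f>0$ uses power $\sigma+f^\alpha$. For fixed $\alpha$, the reduction in [1,18] turns a $(\rho,\beta)$-approximation for SSNC into an $O(\rho\beta^\alpha)$-approximation for single-sink energy minimization. So that problem has an $O(\log n)$-approximation for every fixed $\alpha$.

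Finally, congestion is needed even when all routers are identical, and even in the *edge version* of SSNC. There the graph is a multigraph, each edge has a cost and capacity $q$ and can be bought once, and sources may share a vertex.

**Theorem 3** *Consider unsplittable unit demands, in either SSNC with unit node costs or the edge version with unit edge costs. Unless $\mathsf{NP}=\mathsf{ZPP}$, there is no $(\kappa q,1)$-approximation for any fixed $q$, and no $(\kappa/(2\epsilon),1+\epsilon)$-approximation for any fixed $0<\epsilon<1$. Unless $\mathsf{NP}\subseteq\mathsf{QP}$, there is no $(2^{\log^{1-\delta}n},1)$-approximation for any fixed $0<\delta<1$.*

### 1.1 Additional Related Results

Energy efficient routing was first studied with speed scaling on the edges [1,2,3,6]. The polylogarithmic and constant-factor algorithms for that model also allow loads above the nominal capacity. The hardness result of [2], roughly $\log^{1/4}n$, concerns the multicommodity problem.

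Capacitated network design with *different* capacities is Label-Cover-hard even for one source-sink pair, in directed graphs [7,12] and in undirected graphs [8]. These are the closest earlier lower bounds. As in [7], we buy labels and let consistent pairs of labels supply capacity. That construction relies on edges whose capacity is much smaller than the capacity of a label. We have only one capacity, and the algorithm may violate it. Theorem 3 also uses forced traffic to orient undirected edges, in the spirit of [8]. The random sparsification behind Theorem 1(ii) follows work on bounded-degree Label Cover and 2-CSPs [19,20,21]. We sample separately for each label, which keeps the relevant events independent.

If a node can be bought many times, SSNC becomes a node-weighted buy-at-bulk problem, and no congestion is needed. That problem has an $O(\log n)$-approximation for one sink [9] and, by recent work, for arbitrary pairs [14]. Theorem 1 separates it from SSNC.

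Our algorithm merges clusters along spiders, as introduced by Klein and Ravi [16] and analyzed against linear programs in [9,15]. It limits overlap with exponential weights, as in the low load set cover algorithm [5] used by [18]. It rounds flows one demand value at a time, as in [17,23].

### 1.2 Overview of Technical Results

The lower bound uses free routers that are already full. Such a router, which we call a *bin*, serves $q$ private sources, its *residents*. To send new traffic through a bin, one must move its residents elsewhere. Each resident has only one kind of alternative exit, which must be bought and can be shared with residents of other bins. We let bins be the left labels of a Label Cover instance, and exits the right labels. A consistent labeling empties the chosen bins cheaply. If no good labeling exists, a cheap solution moves few residents. It must then rely on the slack of $\epsilon q$ per bin, and so pay for access to about $1/\epsilon$ times as many bins.

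The algorithm keeps the plan of [18], which is to cluster first and route afterwards. In [18], clusters have size about $q$ and overlap polylogarithmically often, and this causes the congestion. Smaller clusters alone do not help, since a router that really serves $q$ sources would lie in correspondingly more of them. We instead let every cluster carry its share of an LP flow. Once a node has gathered about $\epsilon q/\log n$ demand, it becomes a *root* and takes part in no further merges. Other demand reaches a root by following its own flow, which adds no load. Only the merges add load, and each node lies in $O(\log n)$ of them.

## 2 The Lower Bound

### 2.1 Roadmap

A *Label Cover* instance consists of a bipartite graph with sides $U$ and $W$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\phi:U\cup W\to\Sigma$ satisfies $e=(u,w)$ if $\pi_e(\phi(u))=\phi(w)$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

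**Theorem 4 ([4,13,22])** *There is a constant $C_0\ge1$ such that, for any $0<\theta\le1/2$, a 3SAT formula of size $m$ can be mapped in time $m^{O(\log(1/\theta))}$ to a biregular Label Cover instance with $|\Sigma|\le\theta^{-C_0}$. The value is 1 if the formula is satisfiable, and at most $\theta$ otherwise.*

We may assume that $|U|=|W|=N$ and that all vertices have the same degree $\Delta$. To arrange this, replace each vertex by as many copies as its degree, and each edge by a complete bipartite graph between the copies. The value is unchanged, as one sees by choosing a random copy of each vertex.

Fix an integer $L\ge1$, which will determine the gap, and set
$$\theta=(22L^2)^{-4}.$$
Subsection 2.2 builds the network and shows that a solution of low congestion must move many residents. Subsection 2.3 shows that a cheap solution cannot do so when the value is at most $\theta$. Subsection 2.4 chooses the parameters.

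### 2.2 The Network

Besides the sink, the network has the following nodes.

- For each $(u,\lambda)\in U\times\Sigma$, a *bin* adjacent to $t$, and a *gate* adjacent to that bin.
- For each $u\in U$, a set of $q$ *senders*, each adjacent to all gates $(u,\lambda)$, $\lambda\in\Sigma$.
- For each $(w,\mu)\in W\times\Sigma$, a set of $\Delta$ *outlets*, each adjacent to $t$.
- For each bin $(u,\lambda)$, a set of $q$ *residents* adjacent to it. Each resident is assigned an edge $e=(u,w)$ at $u$. Its *target* is $(w,\pi_e(\lambda))$, and it is adjacent to all outlets of its target.

Gates and outlets cost 1, and all other nodes are free. The sources are the senders and the residents, each with unit demand.

We use two rules for assigning edges to residents. The *even rule* requires $\Delta$ to divide $q$, and gives each edge at $u$ to exactly $q/\Delta$ residents of each bin $(u,\lambda)$. The *random rule* works for any $q$, and gives each resident an independent uniformly random edge at $u$.

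**Lemma 5** *If the Label Cover instance has value 1, then under either rule there is a solution of congestion at most 1 and cost at most $3N$.*

**Proof:** Let $\phi$ satisfy all edges, and call the bins $(u,\phi(u))$ *chosen*. Route the senders of $u$ through the gate and the bin $(u,\phi(u))$. Route the residents of every unchosen bin through that bin.

Each of the $Nq$ residents of chosen bins has a target of the form $(w,\phi(w))$. If $p_w\le\Delta q$ of them have this target, route them through $\lceil p_w/q\rceil$ of its outlets. We have bought $N$ gates and $\sum_w\lceil p_w/q\rceil\le2N$ outlets. □

A *list system* assigns a set $A_v\subseteq\Sigma$ to each $v\in U\cup W$. Its *size* is $\sum_v|A_v|$. Let $\mathsf{esc}(u)$ count the residents that belong to a bin $(u,\lambda)$ with $\lambda\in A_u$ and have a target $(w,\mu)$ with $\mu\in A_w$.

Every solution defines a list system of size at most its cost: $A_u$ holds the labels of the bought gates at $u$, and $A_w$ holds the labels with a bought outlet at $w$.

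**Lemma 6** *In a solution of congestion at most $1+\epsilon$, possibly splittable, every $u\in U$ satisfies $\mathsf{esc}(u)\ge q-\epsilon q|A_u|$.*

**Proof:** Consider the bins $(u,\lambda)$ with $\lambda\in A_u$. All flow from the senders of $u$ passes through these bins. So does the flow of each of their $q|A_u|-\mathsf{esc}(u)$ residents that have no bought outlet, since the bin is the only bought neighbor of such a resident. Hence
$$q+q|A_u|-\mathsf{esc}(u)\le(1+\epsilon)q|A_u|. \qquad\square$$

### 2.3 Cheap Solutions Move Few Residents

Call the network *sound* if every list system of size at most $LN/2$ has a vertex $u\in U$ with $|A_u|\le L$ and $\mathsf{esc}(u)<q/2$.

**Lemma 7** *Suppose that the Label Cover instance has value at most $\theta$. Under the even rule, the network is sound. Under the random rule, it is sound with probability at least $1/2$, provided that $q\ge32C_0L$.*

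**Proof:** Fix a list system of size at most $LN/2$. Call $u\in U$ *light* if $|A_u|\le L$, and let $Y$ be the sum of $\mathsf{esc}(u)$ over light vertices. At least $N/2$ vertices are light, so it suffices to show that $Y<Nq/4$.

A *hit* is a pair $(e,\lambda)$, with $e=(u,w)$, such that $u$ is light, $\lambda\in A_u$ and $\pi_e(\lambda)\in A_w$. Let $T=\theta^{-1/2}$. At most $LN/(2T)$ vertices $w\in W$ have $|A_w|>T$, and each accounts for at most $\Delta L$ hits.

To count the other hits, label every vertex with an independent uniform element of its list, or arbitrarily if the list is empty. For each such hit, $u$ receives $\lambda$ and $w$ receives $\pi_e(\lambda)$ with probability at least $1/(LT)$. These events are disjoint for hits on the same edge. No labeling satisfies more than $\theta N\Delta$ edges, so there are at most $LT\theta N\Delta$ such hits. The total number of hits is thus at most
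$$\frac{L^2N\Delta}{2T}+LT\theta N\Delta\le2L^2\sqrt\theta\,N\Delta .$$

Under the even rule, $Y$ is $q/\Delta$ times the number of hits. So $Y\le2L^2\sqrt\theta\,Nq<Nq/4$, as required.

Under the random rule, $Y$ is a sum of independent $0/1$ variables with mean at most $2L^2\sqrt\theta\,Nq$. The Chernoff bound $\Pr[Y\ge y]\le(\mathrm{e}\,\mathbb{E}[Y]/y)^y$ gives
$$\Pr[Y\ge Nq/4]\le\big(8\mathrm{e}L^2\sqrt\theta\big)^{Nq/4}\le\theta^{Nq/16}\le\theta^{2C_0LN},$$
where we used $8\mathrm{e}L^2\le22L^2=\theta^{-1/4}$. The number of list systems of size at most $LN/2$ is
$$\sum_{j\le LN/2}\binom{2N|\Sigma|}{j}\le|\Sigma|^{LN/2}\Big(1+\frac1{|\Sigma|}\Big)^{2N|\Sigma|}\le|\Sigma|^{LN/2}\mathrm{e}^{2N}\le\theta^{-C_0LN}.$$
By a union bound, the network fails to be sound with probability at most $\theta^{C_0LN}\le1/2$. □

### 2.4 Proof of Theorem 1

Let $\kappa=1/(288C_0)$, and suppose that there is a $(\rho,1+\epsilon)$-approximation with $\rho$ as in the theorem. We may assume that $\rho\ge1$, since no smaller ratio is achievable on an instance with one source of cost 1 adjacent to the sink. Set $L=\lceil8\rho\rceil\le9\rho$. In all three parts, $\epsilon L\le1/2$.

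For a satisfiable formula, Lemma 5 shows that the algorithm returns a solution of congestion at most $1+\epsilon$ and cost at most $3\rho N\le LN/2$. A sound network has no such solution, because Lemma 6 gives $\mathsf{esc}(u)\ge q/2$ whenever $|A_u|\le L$. So we accept the formula exactly when the algorithm returns such a solution.

For (i), use the even rule with $q=\Delta$. Since $L$ is constant, this decides 3SAT in polynomial time.

For (ii), use the random rule, which applies since $L\le9\kappa q=q/(32C_0)$. We always accept a satisfiable formula, and we reject an unsatisfiable one with probability at least $1/2$. Hence $\mathsf{NP}\subseteq\mathsf{coRP}$, which implies $\mathsf{NP}=\mathsf{ZPP}$.

For (iii), given a formula of size $m$, first choose $n$ with $\log_2n=\lceil(\log_2 m)^{2/\delta}\rceil$. This fixes $\epsilon$, $\rho$ and $L$. Use the even rule with $q=\Delta$. The network has $m^{O(\log L)}=2^{O(\log^{1-\delta/2}n)}$ nodes, which is at most $n$ for large $m$. Pad it to $n$ nodes with isolated nodes. The whole procedure runs in time quasi-polynomial in $m$. □

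## 3 A Nearly Matching Algorithm

### 3.1 Roadmap

Let $\mathcal P_i$ be the set of simple $s_i$–$t$ paths. We round the following relaxation.
$$
\begin{aligned}
\min\ &\textstyle\sum_v c_vx_v\\
\text{s.t. }&\textstyle\sum_{P\in\mathcal P_i}f(P)=d_i&&\forall i\\
&\textstyle\sum_{P\in\mathcal P_i:\,v\in P}f(P)\le d_ix_v&&\forall i,\ \forall v\ne t\\
&\textstyle\sum_i\sum_{P\in\mathcal P_i:\,v\in P}f(P)\le qx_v&&\forall v\ne t\\
&f\ge0,\quad0\le x\le1.
\end{aligned}
$$
The equivalent arc formulation yields, in polynomial time, an optimal solution supported on polynomially many paths. Let $\Lambda\le\mathsf{Opt}$ be its value. If $\Lambda=0$, we buy its support and go to the last paragraph of Subsection 3.4. So assume that $\Lambda>0$. Writing $c(P)$ for the total node cost of $P$, the third constraint gives
$$\sum_Pf(P)c(P)\le q\Lambda.\tag{1}$$

For a sufficiently large absolute constant $K$, set
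$$\eta=\epsilon/8,\qquad J=\lceil\log_2(1/\eta)\rceil,\qquad b=\frac{\eta q}{K\lceil\log_2n\rceil}.$$
We aim for cost $O(J\eta^{-1}\log n)\Lambda$. In this section a *flow* is a collection of weighted walks. Its load at $v$ is the total weight leaving $v$, counted with multiplicity. For simple paths to $t$, this agrees with the earlier definition.

**Clustering Phase.** We create roots, each holding at least $b$ units of demand. Almost all other demand is divided into *parcels* that can reach the roots cheaply.

**Routing Phase.** We buy one path to a root for each parcel. We then divide the demand at each root into large pieces of few distinct sizes, and buy one path to the sink for each piece.

### 3.2 Clustering

Let $S$ be the set of nodes bought so far. Initially it consists of the sink and the sources, and costs at most $\Lambda$.

A *cluster* $C$ has a set $I_C$ of sources, a *location* in $S$, and a flow of value $a_C$ from its location to $t$. The sets $I_C$ partition the sources. A *parcel* is a flow that has been detached from a cluster. Let $d_C$ be the total demand of $I_C$. We maintain the following.

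**Invariant 1** *Each walk of a cluster or parcel is a walk inside $S$ followed by an LP path, called its* tail. *The tails in a cluster $C$ start at sources in $I_C$. Over all clusters and parcels, the walks with tail $P$ have total weight $f(P)$.*

In particular, $a_C\le d_C$. Initially each source is its own cluster and carries its LP flow. A cluster is *frozen* if $a_C\ge b$. Otherwise it is *active* if $a_C\ge\eta d_C$, and *dropped* if not. Only active clusters are ever changed. The *roots* are $t$ and the locations of the frozen clusters. The *prefix* of a walk is its part strictly before the first root, and may be empty.

Each node has a counter $m_v$, initially 0. Let $\Phi=\sum_v2^{m_v}$. In a step that begins with $M$ active clusters, define
$$\omega_v=\frac{\eta c_v}{\Lambda}\,\mathbf 1[v\notin S]+\frac{2^{m_v}}{\Phi},\qquad r=\frac{16}{M}.$$
The *length* of a walk or node set is the sum of $\omega_v$ over its distinct nodes. A walk is *short* if its prefix has length at most $r$. Let $\gamma_C$ be the average cost of a tail in $C$, weighted by flow.

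**Lemma 8** *Suppose that every active cluster has less than half of its flow on short walks. Then we can find a non-root node $v$ and a set $X$ of active clusters such that:*

*(i) $|X|\ge2\max\{1,\omega_v/r\}$.*

*(ii) Each $C\in X$ has a simple path, its* leg, *from its location to $v$, whose length excluding $v$ is at most $r$.*

*(iii) If $v\notin S$, then $c_v\le4\gamma_C$ for every $C\in X$.*

**Proof:** Let $z_v=1$ for $v\in S$, and $z_v=\min\{1,x_v/\eta\}$ otherwise. Then $\sum_v\omega_vz_v\le2$.

Draw a walk of an active cluster $C$ with probability proportional to its weight. A node $v\notin S$ can occur only on the tail, so it occurs with probability at most $d_Cx_v/a_C\le x_v/\eta$. Thus every node $v$ occurs with probability at most $z_v$.

Call the walk *useful* if it is not short and its tail costs at most $4\gamma_C$. By the hypothesis and Markov's inequality, it is useful with probability at least $1/4$. A useful walk *reaches* a node $v$ of its prefix if the part strictly before the first visit to $v$ has length at most $r$. The nodes it reaches have total length more than $r$, since the walk is not short. So the sum of $\min\{\omega_v,r\}$ over these nodes is at least $r$.

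Let $X_v$ be the set of active clusters having a useful walk that reaches $v$. Taking expectations and summing over the active clusters gives
$$\sum_vz_v\min\{\omega_v,r\}\,|X_v|\ \ge\ \frac{Mr}{4}\ =\ 4\ \ge\ 2\sum_vz_v\omega_v .$$
All $\omega_v$ are positive, so some $v$ has $\min\{\omega_v,r\}|X_v|\ge2\omega_v>0$. Take $X=X_v$, which gives (i). The node $v$ lies on a prefix, so it is not a root. Shortcutting the walks that reach $v$ gives (ii). If $v\notin S$, it lies on the tails of these walks, which gives (iii). □

**Algorithm 1** Cluster

While an active cluster remains, compute $\omega$ and $r$, and perform one of the following steps.

1. **Split.** If some active cluster $C$ has at least half of its flow on short walks, let $a$ be the integer power of two in $(a_C/4,a_C/2]$. Detach weight exactly $a$ from the short walks of $C$, and make it a parcel.
2. **Merge.** Otherwise, take $v$ and $X$ from Lemma 8.
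   - If $\sum_{C\in X}a_C\ge b$, replace $X$ by a minimal subset with this property, and call the merge *freezing*.
   - Buy the *spider* formed by the center $v$ and the legs of $X$.
   - Replace the clusters of $X$ by one cluster, located at $v$, that has all their sources and walks. Each walk of $C\in X$ is now preceded by the leg of $C$ in reverse.
   - Increase the counter of each node of the spider by one, except for the center of a freezing merge.

Both steps preserve Invariant 1. Every merge involves at least two clusters, of total value less than $2b$. Its result is frozen if the merge is freezing, and active otherwise. So the number of active clusters never increases.

For a cluster $C$ that is ever active, let $M_C$ be the value of $M$ in the step in which $C$ is merged or dropped. Let $H_k$ be the $k$-th harmonic number.

**Claim 9** *Each cluster is split at most $3J$ times, and $\sum_C1/M_C\le2H_k$.*

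**Proof:** A split multiplies $a_C/d_C$ by less than $3/4$. This ratio starts at no more than 1, and $(3/4)^{3J}<\eta$. This proves the first statement, and shows that the algorithm takes $O(kJ)$ steps.

A step that merges or drops $j$ clusters contributes $j/M$ to the sum and decreases $M$ by at least $j/2$. Since $M$ starts at no more than $k$, the second statement follows. □

**Lemma 10** *The spiders have total cost $O(\eta^{-1}\log n)\Lambda$, and every node lies in $O(\log n)$ of them. The constant in the second bound does not depend on $K$.*

**Proof:** Consider the nodes whose counters increase in a merge. By Lemma 8(ii), those other than the center have total length at most $|X|r$. If the merge is not freezing, the center adds at most $|X|r/2$, by Lemma 8(i). So these nodes have total length $\ell\le24|X|/M$. By Claim 9, the values $\ell$ sum to at most $48H_k$ over all merges.

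Buying these nodes costs at most $\ell\Lambda/\eta$, so they cost at most $48H_k\Lambda/\eta$ in total. Increasing their counters multiplies $\Phi$ by at most $1+\ell$. Hence $\Phi\le n\mathrm{e}^{48H_k}$ throughout, and every counter is $O(\log n)$.

It remains to consider the centers of freezing merges. A node is such a center at most once, because it then becomes a root. If it is newly bought, Lemma 8(iii) gives
$$b\,c_v\le4\sum_{C\in X}a_C\gamma_C .$$
The sum on the right is the flow-weighted tail cost of the new frozen cluster, which never changes again. By Invariant 1 and (1), these centers cost at most $4q\Lambda/b=O(\eta^{-1}\log n)\Lambda$ in total. □

From now on, $S$, the roots and the prefixes refer to the end of Algorithm 1. Let $c'_v=c_v$ for $v\notin S$, and $c'_v=0$ for $v\in S$. The *access cost* of a parcel is the largest $c'$-cost of the prefix of one of its walks.

**Claim 11** *The access costs of all parcels sum to $O(J\eta^{-1}\log n)\Lambda$.*

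**Proof:** When a parcel is detached from $C$, the unbought nodes on each of its prefixes cost at most $r\Lambda/\eta\le16\Lambda/(\eta M_C)$. Later purchases and new roots can only lower this cost. Now apply Claim 9. □

**Lemma 12** *There is a flow $\mathcal F_0$ inside $S$ that takes a net amount between $(1-\eta)d_i$ and $d_i$ from each source $s_i$, and delivers to the start of each parcel and frozen cluster exactly its value. The flow $\mathcal F_0$, the parcels and the frozen clusters together put load $q+O(b\log n)$ on each node.*

**Proof:** For every merge and every $C\in X$, send $a_C$ units forward along the leg of $C$. By induction, this moves the original demands so that each parcel and each final cluster receives its value.

Each dropped cluster $C$ then returns what it received. It sends $a_Cd_i/d_C<\eta d_i$ units to each $s_i\in I_C$, along a simple path in the union of the spiders that built $C$. The forward and return flows form $\mathcal F_0$.

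The tails put load at most $q$ on a node. Each spider containing the node adds less than $2b$ for its forward legs, and less than $2b$ for the reversed legs in the walks. A spider helps to build only one final cluster, so the return flows add less than $b$ per spider. Lemma 10 completes the proof. □

### 3.3 Routing from Clusters to the Sink

We use the following standard consequence of flow integrality. The *price* of a flow is the sum, over all nodes, of the node's price times its load.

**Lemma 13** *Consider a digraph with nonnegative node prices, and a flow in which each of several origins, not necessarily distinct, sends exactly $a$ units to the sink. We can reroute each origin on a single path, so that the price does not increase and no load increases by more than $a$.*

**Proof:** Divide the flow by $a$, and give each node a capacity equal to the ceiling of its load. Compute an integral minimum-cost flow, decompose it into paths, and multiply by $a$. □

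Let $b'=b/J$.

**From parcels to roots.** Form a digraph with two layers. The first is a copy of $G$ without the roots, and the second is a copy of $G$. Within a layer, edges can be used in both directions. For each edge of $G$ between a non-root $v$ and a root $h$, add an arc from $v$ in the first layer to $h$ in the second. A walk lifts to this digraph with its prefix in the first layer and the rest in the second.

Treat together all parcels of the same value $a$. Give $v$ the price $c'_v/a$ in the first layer and $c'_v/b'$ in the second. Place the flows of the frozen clusters in the second layer as well.

A node with $c'_v>0$ occurs at most once on a walk, and only on its tail. So the first-layer price of a parcel is at most its access cost. By (1), the total second-layer price is at most $q\Lambda/b'$. By Claim 11, the total price is therefore
$$\Pi=O(J\eta^{-1}\log n)\Lambda .$$

Apply Lemma 13 to the parcels of each value $a$. These values are distinct powers of two below $b/2$, and each node has at most two copies. So the load of a node of $G$ increases by at most $2b$ in total. Buy the first-layer parts of the resulting paths, at cost at most $\Pi$.

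Let $\mathcal F_1$ consist of the second-layer parts of these paths and the flows of the frozen clusters. All walks of $\mathcal F_1$ start at roots, and its price under the node prices $c'$ is at most $b'\Pi$.

**From roots to the sink.** Let $y_h$ be the amount of $\mathcal F_1$ that starts at a root $h\ne t$. A frozen cluster is located at $h$, so $y_h\ge b=Jb'$. Write
$$\frac{y_h}{b'}=R+\sum_{j=1}^Je_j2^{-j}+\xi,$$
where $R\ge J$ is an integer, $e_j\in\{0,1\}$, and $0\le\xi<2^{-J}$. Create one *piece* of size $b'(1+2^{-j})$ for each $j$ with $e_j=1$, and $R-\sum_je_j\ge0$ pieces of size $b'$. The pieces have total size $y_h-\xi b'\ge(1-\eta)y_h$.

Give each piece its proportional share of the walks that start at $h$, and discard the remainder. Apply Lemma 13, with prices $c'$, to the pieces of each of the $J+1$ sizes. The sizes sum to at most $(J+2)b'\le2b$, so no load increases by more than $2b$. Buy the resulting paths. Each carries at least $b'$ units, and their total price is at most $b'\Pi$. Hence they cost at most $\Pi$.

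### 3.4 Proof of Theorem 2

We have bought the sources, the spiders, and two collections of paths of cost at most $\Pi$ each. The total cost is $O(J\eta^{-1}\log n)\Lambda$, as claimed. Algorithm 1 takes $O(kJ)$ steps. A split needs to divide at most one walk, and a merge extends each walk by at most $n$ nodes. So all the flows have polynomial size, and the algorithm runs in polynomial time.

We now show that the bought nodes support the demands. Together, $\mathcal F_0$ and the first-layer paths take at least $(1-\eta)d_i$ from each source. They deliver $y_h$ to each root $h\ne t$, and the rest to $t$. Decompose this flow into source-to-root paths, possibly with no edges, and discard cycles. Scale down the paths ending at each $h\ne t$ by a common factor, so that they deliver exactly the total size of the pieces at $h$. This factor is at least $1-\eta$. Then continue along the paths of the pieces.

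Each source now sends at least $(1-\eta)^2d_i$ to $t$. By Lemma 12 and Subsection 3.3, every load is $q+O(b\log n)$, with a constant that does not depend on $K$. For large $K$ this is at most $(1+\eta)q$. Scaling the flow of each source up to $d_i$ gives a splittable routing, inside the bought set, with loads at most
$$\frac{1+\eta}{(1-\eta)^2}\,q\le(1+4\eta)q=(1+\epsilon/2)q .$$

It remains to make the routing unsplittable. Dinitz, Garg and Goemans [10] convert any single-sink flow, in polynomial time, into an unsplittable flow within its support, increasing each load by at most $\max_id_i$. This proves the theorem for general demands. For unit demands with $\epsilon q\ge2$, flow integrality gives an unsplittable routing with loads at most $\lceil(1+\epsilon/2)q\rceil\le(1+\epsilon)q$. For unit demands with $\epsilon q<2$, we run the trivial $(q,1)$-approximation instead. □

## A Identical Links and Routers: Proof of Theorem 3

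We keep the residents and targets of Subsection 2.2, and first build an instance of the edge version with costs in $\{0,1\}$. All sources have unit demand.

- Each $u\in U$ is a vertex with $q$ sources.
- Each bin $(u,\lambda)$ is a vertex with $q^2$ sources. It has a free edge to $t$, and a *gate edge* of cost 1 to $u$.
- Each pair $(w,\mu)$ is a *target vertex*, with $q$ sources for every resident that has this target. It has $\Delta$ parallel *outlet edges* of cost 1 to $t$.
- Each resident is a vertex with one source. It has a free edge to its bin, a free edge to its target, and two free edges to $t$.

**Claim 14** *If the Label Cover instance has value 1, this instance has a solution of congestion at most 1 and cost at most $3N$. Every solution of congestion at most 1 has $\mathsf{esc}(u)\ge q$ for all $u\in U$, where the lists are given by the bought gate and outlet edges.*

**Proof:** Choose bins as in Lemma 5. An unchosen bin sends $q$ units to $t$ and $q-1$ units to each of its residents. These residents also receive $q$ units from their targets. A chosen bin forwards the $q$ units of $u$ to $t$, and sends $q$ units to each of its residents. These residents receive $q-1$ units from their targets. Every resident now holds $2q$ units, which it sends to $t$. Each target is left with one unit for every resident of a chosen bin that has this target. As in Lemma 5, at most $2N$ outlet edges carry these units.

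For the second statement, fix $u$. Let $Z$ consist of $u$, the bins $(u,\lambda)$ with $\lambda\in A_u$, all targets with no bought outlet edge, and all residents whose bin and target are both among these vertices. The number of residents in $Z$ is $n_1=q|A_u|-\mathsf{esc}(u)$. Let $n_2$ count the residents whose target is in $Z$ but whose bin is not.

At most $|A_u|+\mathsf{esc}(u)+2n_1+n_2$ bought edges leave $Z$. Comparing their capacity with the number of sources in $Z$ gives
$$q+q^2|A_u|+q(n_1+n_2)+n_1\le q\big(|A_u|+\mathsf{esc}(u)+2n_1+n_2\big).$$
Substituting $q^2|A_u|=q(n_1+\mathsf{esc}(u))$ leaves $q+n_1\le q|A_u|$, that is, $\mathsf{esc}(u)\ge q$. □

So in the sound case, every solution of congestion at most 1 buys more than $LN/2$ edges of cost 1.

**Unit edge costs.** Let $B$ be the number of free edges. Replace each edge of cost 1 by a path of $B$ edges, and then let every edge cost 1. The optimum is at most $3NB+B\le4NB$ in the satisfiable case. In the sound case, every solution of congestion at most 1 costs more than $LNB/2$.

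**Unit node costs.** Start again from the instance with costs in $\{0,1\}$, and let $k$ be its number of sources. Replace each vertex other than $t$ by $k$ copies. Make each source a new node, adjacent to all copies of its vertex. Replace each free edge by one node, adjacent to all copies of both endpoints. Let $B$ be the number of nodes created so far. Replace each edge of cost 1 by a path of $B$ nodes, whose two ends are adjacent to all copies of the respective endpoints. Every node other than $t$ costs 1.

A routing in the edge instance lifts to this graph, with each source using its own copies of the vertices. Conversely, a routing in this graph projects to the edge instance. It crosses an edge only if all nodes replacing that edge are bought, and at most $q$ demands cross it. So the same two cost bounds hold.

In both cases the gap exceeds $L/8\ge\rho$. The arguments for parts (ii) and (iii) in Subsection 2.4 now apply at congestion 1, with $\rho=\kappa q$ and $\rho=2^{\log^{1-\delta}n}$ respectively. Finally, given $0<\epsilon<1$, take $q=\lceil1/\epsilon\rceil-1\ge1/(2\epsilon)$. Loads are integers and $(1+\epsilon)q<q+1$, so congestion at most $1+\epsilon$ implies congestion at most 1. A $(\kappa/(2\epsilon),1+\epsilon)$-approximation would therefore be a $(\kappa q,1)$-approximation on these instances. □
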